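# Moment Determinacy and Infinite Divisibility

Claude

*Autonomous unpublished manuscript*

***Abstract*—Amini and Unser showed that several properties of a Lévy white noise are shared by all its linear measurements. We study how far this principle extends to moment determinacy, for noises with finite moments of all orders. We first prove that determinacy of the marginals of a Lévy process does not depend on time, and that all measurements are indeterminate exactly when the one through a rectangular window is. We then ask when determinacy through a window $\psi$ forces determinacy through a window $\varphi$ for every symmetric noise. If $\psi$ is bounded and its amplitude distribution is not singular, this happens exactly when $\varphi$ is bounded. If $\psi$ is a step function, it happens exactly when $\varphi$ is a step function whose values lie, after rescaling, in the rational span of the values of $\psi$. In particular, for each irrational $c$, we construct a symmetric, determinate, infinitely divisible $X$ such that $X+cX'$ is indeterminate, where $X'$ is an independent copy. No such $X$ exists for rational $c$.**

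***Index Terms*—Hamburger moment problem, infinite divisibility, innovation process, Lévy process, weighted polynomial approximation.**

## I. Introduction

MOMENTS are among the few statistics of a non-Gaussian stochastic model that can be computed in closed form. When the model is driven by a continuous-domain innovation process $w$, each linear measurement has the form $\langle w,\varphi\rangle$, and its cumulants are those of the innovation multiplied by the integrals of the powers of $\varphi$. These numbers specify the law of the measurement only if that law is *determinate*, meaning that no other law has the same moments.

Amini and Unser [1] studied the properties that pass from one measurement of $w$ to the others. All measurements are infinitely divisible (id), and finiteness of moments is common to all nonzero windows that belong to every $L_p$. They also state that an indeterminate Lévy measure makes all these measurements indeterminate [1, Theorem 11]. This builds on Heyde's theorem that an id law with an indeterminate Lévy measure is indeterminate [2].

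### A. Motivation

Since the hypothesis of that result concerns the Lévy measure, it does not tell us what determinacy of one measurement implies for another. The question arises already for two rectangular windows of different lengths. It then asks whether a Lévy process can be determinate at one time and indeterminate at a later one.

Related results suggest that this could happen. Berg constructed a determinate law whose convolution square is indeterminate [3]. Semigroups for the *product* convolution can lose determinacy at a finite time [4], [5]. For random sums, which include compound-Poisson laws, sufficient conditions for determinacy are given in [6]–[8]. The closest general stability theorem that we know of, due to Borichev and Sodin [9], covers exponentially small perturbations of a measure. To our knowledge, neither the dependence on time nor the dependence on the window has been settled.

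### B. Contribution

All moments are assumed finite throughout. Our main tool is Theorem 2, which compares two id laws through their Lévy measures without any regularity assumption. It allows large jumps to be displaced by a bounded amount, to be assembled from a bounded number of other jumps, and to have their intensities raised to a fixed power.

In Theorem 3, we deduce that determinacy of a Lévy process is independent of time, of the Gaussian part, and of the small jumps. In Theorem 4, we replace the hypothesis of [1, Theorem 11] by a strictly weaker one that is necessary and sufficient.

Theorem 5 shows where this invariance ends. For symmetric innovations, it identifies all the windows whose determinacy follows from that of a given step window, or of a given bounded window with nonsingular amplitude distribution. For step windows the answer is arithmetic. Its sharpness comes from a lacunary innovation that detects rational relations among the values of the window.

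### C. Outline

Section II fixes the framework. Section III contains the comparison theorem and its consequences for rectangular windows. Section IV gives the classification and the counterexamples. Some of the proofs are placed in the appendices.

## II. Stochastic Framework

Polynomials have complex coefficients, and $\mathrm i$ is the imaginary unit. Unless they are specified otherwise, $C$ and $c$ are positive constants that may change from line to line. We write $I_n=[n,n+1)$ for $n\in\mathbb Z$.

### A. Innovation Processes and Windows

As in [1], an innovation process $w$ on $\mathbb R^d$ is specified by the Lévy triplet $(\theta,\sigma,V)$ of $\langle w,\mathrm{rect}\rangle$, where $\mathrm{rect}$ is the indicator of the unit cube. We call $w$ *symmetric* if $V$ is symmetric. Our standing assumption of finite moments is equivalent to
$$V(I_n)=\mathcal O(|n|^{-N})\quad\text{as }|n|\to\infty,\ \text{for every }N\tag{1}$$
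[10, Theorem 25.3]. If $V$ has bounded support, then the id law has all exponential moments, by the same theorem, and is therefore determinate.

**Definition 1.** *A window is a nonzero real function $\varphi\in\bigcap_{1\le p<\infty}L_p(\mathbb R^d)$. Its amplitude measure is $\mu_\varphi(I)=\mathrm{Leb}\{\boldsymbol\tau:\varphi(\boldsymbol\tau)\in I\}$, for $I\subset\mathbb R\setminus\{0\}$. We say that $\varphi$ is*

1) *nonsingular if $\mu_\varphi$ has a nonzero absolutely continuous part;*
2) *a step window if $\mu_\varphi$ has finite support. We then write $\mathrm{sp}(\varphi)$ for the $\mathbb Q$-linear span of this support.*

Haar wavelets are step windows. A window that is continuously differentiable with nonzero gradient on some open set is nonsingular. This includes B-splines of positive degree and smooth wavelets.

By [1, Theorems 3 and 5], $\langle w,\varphi\rangle$ is id, has finite moments, and has the Lévy measure
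$$V_\varphi(I)=\int_{au\in I}\mathrm dV(a)\,\mathrm d\mu_\varphi(u).\tag{2}$$
Multiplying $\varphi$ by a nonzero constant does not affect determinacy.

### B. The Moment Problem

Determinacy is always meant on the whole real line. We rely on the classical characterization by point evaluations, together with the growth estimate of M. Riesz.

**Theorem 1** ([11, Chapter 2]). *A finite positive measure $\mu$ with finite moments is indeterminate if and only if there is a constant $C$ such that $|p(\mathrm i)|^2\le C\int|p|^2\mathrm d\mu$ for all polynomials $p$. In that case, for each $\varepsilon>0$, there is a constant $C_\varepsilon$ such that*
$$|p(z)|^2\le C_\varepsilon\,\mathrm e^{\varepsilon|z|}\int|p|^2\,\mathrm d\mu\tag{3}$$
*for all polynomials $p$ and all $z\in\mathbb C$.*

**Remark 1.** *A measure with finite moments that dominates an indeterminate one is indeterminate. Indeterminacy of $X$ also survives the addition of an independent $Y$ with finite moments. To recover this known fact, apply (3) with $\varepsilon=1$ to $p(y+\cdot)$ at $z=\mathrm i-y$, multiply by $\mathrm e^{-|y|}$, and integrate against the law of $Y$.*

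We also use two standard tests [12]. A law with moments $m_n$ is determinate if $\sum_n m_{2n}^{-1/(2n)}=\infty$ (Carleman). A density $f$ with finite moments is indeterminate if $\int_{\mathbb R}\frac{-\log f(x)}{1+x^2}\mathrm dx<\infty$ (Krein).

## III. Comparison of Infinitely Divisible Laws

### A. Two Polynomial Inequalities

Hölder's inequality lets us change a measure substantially at the price of increasing the exponent. We therefore want a version of (3) with a very small exponent. Lemma 1 provides it, with the polynomial evaluated off the real axis. Lemma 2 brings us back to real points. Both are proved in Appendix A by standard devices of function theory, namely thinning of zeros and Lagrange interpolation.

**Lemma 1.** *Let $X$ be indeterminate and let $\beta,\varepsilon>0$. There is a constant $C$ such that, for every polynomial $p$ with only real zeros and every $z\in\mathbb C$,*
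$$|p(z)|\le C\mathrm e^{\varepsilon|z|}\big(\mathbb E|p(X+\mathrm i)|^\beta\big)^{1/\beta}.$$

**Lemma 2.** *Let $L\ge2$ and $k\ge1$. Let $y_0=0,y_1,\dots,y_{k-1}$ have all their increments in $[1,L]$, or all in $[-L,-1]$. If a polynomial $f$ satisfies $|f(z)|\le B\mathrm e^{\varepsilon|z|}$ on $\mathbb C$ with $\varepsilon=\mathrm e^{-3}/L$, then*
$$\sup_{z\in\mathbb C}\mathrm e^{-|z|}|f(z)|\le(kL)^k\sum_{j<k}|f(y_j)|+B\mathrm e^{-k}.$$

### B. The Comparison Theorem

Infinite divisibility supplies the nodes for Lemma 2, since additional jumps of moderate size are always possible.

**Theorem 2.** *Let $X$ and $X'$ be id with finite moments and with Lévy measures $V$ and $V'$. Let $\nu$ be the restriction of $V'$ to $\{|a|>1\}$. Suppose that there are an integer $K\ge1$ and constants $c,D>0$ such that*
$$\sum_{k=1}^K\nu^{*k}([n-D,n+D])\ge c\,V(I_n)^K\tag{4}$$
*for all sufficiently large $|n|$. If $X$ is indeterminate, then for every $q>0$ there is a constant $C$ such that*
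$$|p(\mathrm i)|^q\le C\,\mathbb E|p(X')|^q\tag{5}$$
*for all polynomials $p$. In particular, $X'$ is indeterminate.*

**Proof.** By Jensen's inequality, we may assume that $q\le1$. Set
$$\alpha=\frac1{3K},\qquad\beta=\alpha q,\qquad U=\sum_{k=1}^K\nu^{*k}.$$
Since $X$ is indeterminate, $V$ has unbounded support, so $\nu\ne0$ by (4). Choose $L\ge2$ such that $\nu$ charges $[1,L]$ or $[-L,-1]$. Let $\eta$ be its normalized restriction to such an interval.

Until the last step, $p$ is a nonzero polynomial with only real zeros. Define
$$F(x)=\sup_{z\in\mathbb C}\mathrm e^{-|z|}|p(x+z)|,\qquad G=F^\beta,\qquad g=|p|^\beta.$$
Then $G(x+y)\le\mathrm e^{|y|}G(x)$ for real $x,y$. We shall prove that
$$F(0)^q\le C\sum_{N\ge0}\frac1{N!}\int|p|^q\,\mathrm d\nu^{*N},\tag{6}$$
with $C$ independent of $p$. The sum is finite and positive, and we normalize it to be $1$. Thus,
$$\int|p|^q\,\mathrm d\nu^{*N}\le N!.\tag{7}$$

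*1) Moving the jumps.* Put $v_n=V(I_n)$, and choose $n_0\ge2$ such that (4) holds for $|n|\ge n_0$. For each such $n$ with $v_n>0$, let $\pi_n$ be the normalized restriction of $U$ to $[n-D,n+D]$. Summing over these $n$, define
$$\rho=\mathrm e^{D+1}\sum_nv_n\pi_n,\qquad\exp_*(\rho)=\sum_{N\ge0}\frac{\rho^{*N}}{N!}.$$
By (1), $\rho$ has finite moments.

Write $X$ as the sum of two independent terms: a compound-Poisson variable that collects the jumps in $\bigcup_{|n|\ge n_0}I_n$, and a remainder $X_0$ with $\mathbb E\,\mathrm e^{|X_0|}<\infty$. Replacing a jump in $I_n$ by a sample from $\pi_n$ moves it by at most $D+1$. Hence,
$$\mathbb E\,G(x+X)\le C\int G(x+y)\,\mathrm d\exp_*(\rho)(y).\tag{8}$$

*2) A recursive inequality.* By Lemma 1, $f=p(x+\cdot)$ satisfies the hypothesis of Lemma 2 with $B=C(\mathbb E\,G(x+X))^{1/\beta}$. We take as nodes the positions of a random walk with step law $\eta$, raise the conclusion to the power $\beta\le1$, and average. Together with (8), this gives
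$$G(x)\le(kL)^k\sum_{j<k}\int g(x+y)\,\mathrm d\eta^{*j}(y)+C\mathrm e^{-\beta k}\int G(x+y)\,\mathrm d\exp_*(\rho)(y)\tag{9}$$
for all $x\in\mathbb R$ and $k\ge1$, with $C$ independent of $p$, $x$, and $k$.

*3) Changing the measure.* For every measurable $f\ge0$, Jensen's inequality and (4) yield
$$\int f^\alpha\,\mathrm d\rho\le C\sum_nv_n\Big(\int f\,\mathrm d\pi_n\Big)^\alpha\le C\sum_nv_n^{2/3}\Big(\int f\,\mathrm dU\Big)^\alpha.$$
The series converges by (1). Thus, $\int f^\alpha\mathrm d\rho\le C(\int f\,\mathrm dU)^\alpha$. The same bound holds for $\eta$, because $\eta\le CU$. Applying these bounds to one variable at a time and then using (7), we find that
$$\begin{aligned}\int g\,\mathrm d(\eta^{*j}*\rho^{*N})&\le C^{j+N}\Big(\int|p|^q\,\mathrm dU^{*(j+N)}\Big)^\alpha\\&\le C^{j+N}\big(K^{j+N}(Kj+KN)!\big)^\alpha\le C_1^{j+N}(j!\,N!)^{1/3}.\end{aligned}$$
The last step uses $(Kj+KN)!\le(2K)^{K(j+N)}(j!\,N!)^K$. For $t\ge0$, we also have
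$$\sum_N\frac{t^N}{(N!)^{2/3}}=\sum_N2^{-N}\Big(\frac{(2t)^{3N/2}}{N!}\Big)^{2/3}\le2\,\mathrm e^{(2t)^{3/2}}.$$
Consequently, for integers $0\le j\le m$,
$$\int g\,\mathrm d\big(\eta^{*j}*\exp_*(m\rho)\big)\le\mathrm e^{C(m+1)^{3/2}}.\tag{10}$$

*4) Iteration.* We apply (9) at $x=0$ with $k=1$, then inside its last integral with $k=2$, and so on. After $M$ steps,
$$\begin{aligned}G(0)\le{}&\sum_{m=0}^{M-1}C^m\mathrm e^{-\beta m(m+1)/2}\big((m+1)L\big)^{m+1}\sum_{j\le m}\int g\,\mathrm d\big(\eta^{*j}*\exp_*(m\rho)\big)\\&+C^M\mathrm e^{-\beta M(M+1)/2}\int G\,\mathrm d\exp_*(M\rho).\end{aligned}$$
The function $G$ is bounded by a multiple of the submultiplicative function $(1+|y|)^{\deg p}$. For fixed $p$, the last integral therefore grows at most exponentially in $M$, and the last term tends to zero. By (10), the $m$th term of the sum is at most $\exp(-\beta m^2/2+C(m+1)^{3/2})$, uniformly in $p$. These bounds are summable, which proves (6).

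*5) Conclusion.* Write $X'=X_0'+\Pi$ with independent terms, where $\Pi$ is compound Poisson with Lévy measure $\nu$. Applying (6) to $p(x+\cdot)$ gives
$$\mathrm e^{-q(1+|x|)}|p(\mathrm i)|^q\le F(x)^q\le C\,\mathbb E|p(x+\Pi)|^q.$$
Integration against the law of $X_0'$ proves (5) for polynomials with only real zeros.

For general $p\ne0$, reflect each zero in the upper half-plane across the real axis. The resulting polynomial $\tilde p$ satisfies $|\tilde p|=|p|$ on $\mathbb R$ and $|\tilde p(\mathrm i)|\ge|p(\mathrm i)|$. Write $\tilde p=p_1+\mathrm ip_2$ with real coefficients. Each of $p_1,p_2$ is zero or has only real zeros. Indeed, at a nonreal zero $z$ of either one we have $|\tilde p(z)|=|\tilde p(\bar z)|$. This forces all zeros of $\tilde p$ to be real, in which case $p_1$ and $p_2$ are constant multiples of $\tilde p$. Since $|p_1|,|p_2|\le|p|$ on $\mathbb R$, inequality (5) for $p_1$ and $p_2$ implies it for $p$.

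The case $q=2$ and Theorem 1 show that $X'$ is indeterminate. □

### C. Rectangular Windows

**Theorem 3.** *If a real Lévy process $(X_t)$ has finite moments, then $X_t$ is determinate either for all $t>0$ or for none. More generally, two id laws with finite moments are both determinate or both indeterminate whenever their Lévy measures satisfy $C^{-1}V\le V'\le CV$ outside a bounded set.*

**Proof.** Condition (4) holds in both directions with $K=D=1$. The first assertion is a special case, since $X_t$ has Lévy measure $tV$. □

Thus, no id law can behave like Berg's example [3], and additive Gaussian noise never destroys determinacy of an id law.

**Theorem 4.** *Let $w$ be an innovation process with finite moments. Then $\langle w,\varphi\rangle$ is indeterminate for every window $\varphi$ if and only if $\langle w,\mathrm{rect}\rangle$ is indeterminate.*

**Proof.** Only the "if" part needs an argument. Fix $\varphi$. Differentiation of Lebesgue measure with respect to $\mu_\varphi$ shows that, for $\mu_\varphi$-almost every $u_0$,
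$$\liminf_{\varepsilon\to0}\ \varepsilon^{-1}\mu_\varphi([u_0-\varepsilon,u_0+\varepsilon])>0.$$
Rescale $\varphi$ so that this holds at $u_0=1$. If $a\in I_n$ and $|u-1|\le1/|n|$, then $|au-n|\le3$. By (2) and (1), for large $|n|$,
$$V_\varphi([n-3,n+3])\ge c\,V(I_n)/|n|\ge c\,V(I_n)^2.$$
Theorem 2 applies with $K=2$. □

By Heyde's theorem, the hypothesis of [1, Theorem 11] implies that $\langle w,\mathrm{rect}\rangle$ is indeterminate. Remark 2 below shows that the converse fails.

## IV. Dependence on the Window

### A. Classification

**Definition 2.** *A window $\psi$ certifies a window $\varphi$ if, for every symmetric innovation process $w$ with finite moments, determinacy of $\langle w,\psi\rangle$ implies determinacy of $\langle w,\varphi\rangle$.*

By Theorem 4, every window certifies $\mathrm{rect}$. In the other direction, $\mathrm{rect}$ certifies very few windows.

**Theorem 5.** *Let $\varphi$ and $\psi$ be windows.*

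1) *If $\psi$ is bounded and nonsingular, then $\psi$ certifies $\varphi$ if and only if $\varphi$ is bounded.*
2) *If $\psi$ is a step window, then $\psi$ certifies $\varphi$ if and only if*
$$\varphi\text{ is a step window and }\ c\cdot\mathrm{sp}(\varphi)\subseteq\mathrm{sp}(\psi)\ \text{ for some real }c\ne0.\tag{11}$$

Here, bounded means essentially bounded. The theorem follows from the next three propositions.

**Proposition 1.** *A nonsingular window certifies every bounded window. A step window $\psi$ certifies every $\varphi$ that satisfies (11).*

**Proposition 2.** *Let $\psi$ be a step window and let $\varphi$ be a window that violates (11). There is a symmetric compound-Poisson innovation $w$ with finite moments such that $\langle w,\psi\rangle$ is determinate and $\langle w,\varphi\rangle$ is indeterminate.*

**Proposition 3.** *Let $\varphi$ be an unbounded window. There is a symmetric compound-Poisson innovation $w$ with finite moments such that $\langle w,\varphi\rangle$ is indeterminate, while $\langle w,\psi\rangle$ is determinate for every bounded window $\psi$.*

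We prove the first two below and the third in Appendix C.

**Illustration 1.** *Take $\psi=\mathrm{rect}$, and let $\varphi$ equal $1$ and $c$ on two disjoint unit cubes. Then $\langle w,\varphi\rangle=X+cX'$, where $X$ and $X'$ are independent copies of $\langle w,\mathrm{rect}\rangle$. Determinacy of $X$ passes to $X+cX'$ for all symmetric id laws exactly when $c$ is rational.*

**Illustration 2.** *For a symmetric innovation with finite moments, the Haar coefficients at all scales are individually determinate as soon as one of them is. The coefficients in a given smooth, bounded wavelet basis can nevertheless all be indeterminate. Conversely, determinacy of one such smooth coefficient implies determinacy of each Haar coefficient.*

### B. Transfer of Determinacy

**Proof of Proposition 1.** We verify (4) for $X=\langle w,\varphi\rangle$ and $X'=\langle w,\psi\rangle$. Put $v_m=V(I_m)$, and let $\nu$ be the restriction of $V_\psi$ to $\{|a|>1\}$.

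Since $V$ is symmetric, $V_\psi$ is unchanged if $\mu_\psi$ is replaced in (2) by its symmetrization. Let $\mu_0$ be the restriction of this symmetrization to $\{1/L\le|u|\le L\}$, with $L$ large. By using $k$ jumps of $w$ from the same interval $I_m$, we obtain
$$\nu^{*k}\big(mS+[-kL,kL]\big)\ge v_m^k\,\mu_0^{*k}(S)\tag{12}$$
for every compact set $S$ and all $|m|>L+1$.

*1) Nonsingular $\psi$ and bounded $\varphi$.* The measure $\mu_0$ dominates a nonzero, bounded, even density $f$. The function $f*f$ is continuous and positive at $0$. Hence, $\mu_0^{*2}$ dominates a positive multiple of Lebesgue measure on some interval $[-\delta,\delta]$.

Rescale $\varphi$ so that $\|\varphi\|_\infty\le\delta/4$. If $|n|$ is large and $a\varphi(\boldsymbol\tau)\in I_n$, then $a\in I_m$ for some $|m|\ge2|n|/\delta$. Moreover, $\mathrm{Leb}\{|a\varphi|\ge1\}\le|a|\,\|\varphi\|_1$. Therefore, by (1),
$$V_\varphi(I_n)\le C\sum_{|m|\ge2|n|/\delta}|m|\,v_m\le C\max_{|m|\ge2|n|/\delta}v_m^{1/2}.$$
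Choose $m$ that attains the maximum. The interval $S=\{s:|ms-n|\le1\}$ lies in $[-\delta,\delta]$ and has length $2/|m|\ge cv_m$. With $D=2L+1$, inequality (12) gives
$$\nu^{*2}([n-D,n+D])\ge c\,v_m^3\ge c\,V_\varphi(I_n)^6.$$

*2) Step windows.* We take $L$ so large that $\mu_0$ retains all the atoms. By (11), after rescaling and clearing denominators, each nonzero value $u$ of $\varphi$ is a sum of $k(u)\le K$ atoms of $\mu_0$, for some $K$. Now,
$$V_\varphi(I_n)=\sum_u\mu_\varphi(\{u\})\,V(I_n/u),$$
and each $I_n/u$ meets a bounded number of the intervals $I_m$. Hence, there are $u$ and $m$ with $|mu-n|\le C$ and $V_\varphi(I_n)\le Cv_m$. Taking $S=\{u\}$ and $k=k(u)$ in (12) proves (4). □

### C. A Lacunary Innovation

We construct the innovation of Proposition 2 by adding very rare jumps at very large scales, a familiar strategy for counterexamples to determinacy. The point here is to count the zeros that a polynomial must spend in order to neutralize each new scale. This count depends on the rational rank of the jump sizes.

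Let $\omega$ be a finite measure with finite moments. We denote by $B_k(\omega)$ the set of sums of at most $k$ points of its support, including $0$. In the next two lemmas, $A$ is a positive integer, $Z$ has finite moments, and $Y$ is an independent compound-Poisson variable with Lévy measure $R^{-A}\omega$. All limits are taken as $R\to\infty$, with the other parameters fixed.

**Lemma 3.** *Suppose that $\omega$ has finite support. Let $\deg p<n$ and $k=\lfloor2n/A\rfloor$. There are polynomials $p_R$ of degree less than $n|B_k(\omega)|$ such that*
$$p_R(\mathrm i)\to p(\mathrm i),\qquad\mathbb E|p_R(Z+RY)|^2\to\mathbb E|p(Z)|^2.$$
*If $A>2n$, then $p_R=p$.*

**Proof.** Set
$$p_R(x)=p(x)Q(x/R),\qquad Q(u)=\prod_{s\in B_k(\omega)\setminus\{0\}}(1-u/s)^n.$$
Only the second limit needs checking. The event $Y=0$ has probability tending to $1$, and its contribution tends to $\mathbb E|p(Z)|^2$. If $Y=s\in B_k(\omega)\setminus\{0\}$, the zero of order $n$ gives $|p_R(Z+Rs)|\le CR^{-1}(1+|Z|)^C$.

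Any other value of $Y$ requires $N>k$ jumps. On the event of exactly $N$ jumps, whose probability is at most $(CR^{-A})^N/N!$, we have $|p_R(Z+RY)|\le CR^nN^C(1+|Z|)^C$. The total contribution of these events is $\mathcal O(R^{2n-A(k+1)})$, which tends to zero. □

For the opposite estimate, define
$$\lambda_n(Z)=\min\big\{\mathbb E|p(Z)|^2:\ \deg p<n,\ p(\mathrm i)=1\big\}.$$
This number lies in $(0,1]$ when $Z$ has infinite support.

**Lemma 4.** *Suppose that $Z$ has infinite support, that $k\ge1$, and that $B_k(\omega)$ contains at least $M$ points. If $n\le MkA$, then*
$$\liminf\ \lambda_n(Z+RY)\ge\lambda_{2kA}(Z).$$

**Proof.** Choose disjoint compact intervals $J_1,\dots,J_M$, each with a point of $B_k(\omega)$ in its interior. Then $\mathbb P(Y\in J_b)\ge cR^{-kA}$ for each $b$.

Let $p$ attain $\lambda_n(Z+RY)\le1$. For each $b$, there is a point $s_b\in J_b$ with $\mathbb E|p(Z+Rs_b)|^2\le CR^{kA}$. All norms on the polynomials of degree less than $n$ are equivalent, so all derivatives of $p$ at $Rs_b$ are $\mathcal O(R^{kA/2})$. Thus, the derivatives of order less than $kA$ of $P(u)=p(Ru)$ at $s_b$ are $\mathcal O(R^{3kA/2})$.

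Since $n\le MkA$, Hermite interpolation shows that the coefficients of $P$ are $\mathcal O(R^{3kA/2})$. The constant is uniform in the nodes because they range over disjoint compact intervals. Hence, the coefficient of $x^m$ in $p$ tends to zero for each $m\ge2kA$.

Let $p_0$ be the part of $p$ of degree less than $2kA$. Then $p_0(\mathrm i)\to1$ and $\mathbb E|(p-p_0)(Z)|^2\to0$. It follows that
$$\mathbb E|p(Z+RY)|^2\ge\mathbb P(Y=0)\,\mathbb E|p(Z)|^2\ge\lambda_{2kA}(Z)-o(1).\qquad\square$$

The last ingredient turns the failure of (11) into a difference of ranks. For subspaces $\mathcal T$ and $\Phi$, we write $\mathcal T\Phi$ for the span of the products of their elements.

**Lemma 5.** *Let $\Phi$ and $\Psi$ be nonzero finite-dimensional $\mathbb Q$-subspaces of $\mathbb R$ such that $c\Phi\not\subseteq\Psi$ for every real $c\ne0$. There is a finite-dimensional $\mathbb Q$-subspace $\mathcal T\subset\mathbb R$ with $\dim\mathcal T\Phi>\dim\mathcal T\Psi$.*

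The proof is given in Appendix B.

**Proof of Proposition 2.**

*1) The jump pattern.* We choose a finite symmetric set $T\subset\mathbb R\setminus\{0\}$ as follows.

- If $\varphi$ is a step window, apply Lemma 5 to $\mathrm{sp}(\varphi)$ and $\mathrm{sp}(\psi)$. Let $T$ consist of a basis of $\mathcal T$ and its negatives.
- Otherwise, let $T=\{-1,1\}$. Infinitely many disjoint intervals have positive $\mu_\varphi$-measure, so we can restrict $\varphi$ to a set of finite measure on which its amplitude measure still has infinite support. By Remark 1, it suffices to treat this restriction, which we rename $\varphi$.

For $\chi\in\{\psi,\varphi\}$, let $\omega_\chi=\sum_{t\in T}\mu_{t\chi}$. This is a finite measure with finite moments. The support of $\omega_\psi$ generates a group isomorphic to $\mathbb Z^r$ for some $r\ge1$. The support of $\omega_\varphi$ is infinite or contains $r+1$ rationally independent points. Hence,
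$$|B_k(\omega_\psi)|\le C(k+1)^r,\qquad|B_k(\omega_\varphi)|\ge ck^{r+1}.\tag{13}$$

*2) The Lévy measure.* Put
$$\gamma=r+\tfrac32,\qquad A_l=\lceil\exp(\gamma^l)\rceil,\qquad k_l=A_{l+1}^2,\qquad N_l=2k_{l+1}A_{l+1}.$$
We take the triplet $(0,0,V)$ with
$$V=\sum_{l\ge1}R_l^{-A_l}\sum_{t\in T}\delta_{tR_l},\tag{14}$$
where the $R_l\ge2$ remain to be chosen. For any such choice, $V$ is finite and symmetric and has finite moments.

The law of $\langle w,\chi\rangle$ is that of $\sum_lR_lY_l$, where the $Y_l$ are independent and compound Poisson with Lévy measures $R_l^{-A_l}\omega_\chi$. Denote the partial sums by $Z_l^\chi$. Their cumulants, and therefore their moments, converge to those of $\langle w,\chi\rangle$.

Since $r+2=\gamma+\frac12$, we have
$$\log\frac{k_l^{r+2}A_l}{N_l}=\big(2(r+2)\gamma+1-2\gamma^2-\gamma\big)\gamma^l+\mathcal O(1)=\gamma^l+\mathcal O(1).$$
By (13), there is thus an index $l_0\ge2$ such that
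$$N_l\le|B_{k_l}(\omega_\varphi)|\,k_lA_l\qquad(l\ge l_0).\tag{15}$$

*3) The scales.* We choose the $R_l$ inductively, together with polynomials $p_{j,l}$ for $1\le j\le l$, such that
$$|p_{j,l}(\mathrm i)|>1,\qquad\mathbb E|p_{j,l}(Z_l^\psi)|^2<1/j,\tag{16}$$
and, for $l\ge l_0$,
$$\lambda_{N_l}(Z_l^\varphi)\ge(1-2^{-l})\,\lambda_{N_{l-1}}(Z_{l-1}^\varphi).\tag{17}$$
At stage $l$, we obtain $p_{j,l}$ for $j<l$ by applying Lemma 3 to $p_{j,l-1}$ with $n=1+\deg p_{j,l-1}$. The finitely many strict inequalities (16) persist for all large $R_l$. By Lemma 4 and (15), inequality (17) also holds for all large $R_l$. Fix such an $R_l$. The variable $Z_l^\psi$ has bounded jumps and is therefore determinate. Theorem 1 then supplies $p_{l,l}$.

*4) Determinacy for $\psi$.* Fix $j$ and let $n_l=1+\deg p_{j,l}$. Lemma 3 and (13) give $n_l\le Cn_{l-1}^{r+1}$, so that
$$\log n_l=\mathcal O\big((r+1)^l\big)=o(\gamma^l).$$
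Hence, $A_l>2n_{l-1}$ for all large $l$, and the sequence $(p_{j,l})_l$ is eventually equal to a fixed polynomial $p_j$. Passing to the limit in (16), we get $|p_j(\mathrm i)|>1$ and $\mathbb E|p_j(\langle w,\psi\rangle)|^2\le1/j$. As $j$ is arbitrary, Theorem 1 shows that $\langle w,\psi\rangle$ is determinate.

*5) Indeterminacy for $\varphi$.* By (17), there is a constant $c>0$ such that $\lambda_{N_l}(Z_l^\varphi)\ge c$ for all $l\ge l_0$. Since $N_l\to\infty$, every polynomial satisfies $\mathbb E|p(Z_l^\varphi)|^2\ge c|p(\mathrm i)|^2$ for large $l$. This inequality passes to the limit, and Theorem 1 completes the proof. □

**Remark 2.** *When $\varphi$ is a step window, the Lévy measure $V_\varphi$ in this construction is determinate, although its id law is not. Indeed, let $p_l(x)=\prod_y(1-x/y)$, where $y$ runs over the $\mathcal O(l)$ atoms of $V_\varphi$ from the first $l$ scales. Then $|p_l(\mathrm i)|\ge1$, while*
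$$\int|p_l|^2\,\mathrm dV_\varphi\le\sum_{j>l}R_j^{Cj-A_j}\to0.$$
*The innovation with Lévy measure $V_\varphi$ is therefore covered by Theorem 4 but not by [1, Theorem 11].*

## V. Conclusion

For innovations with finite moments, indeterminacy through a rectangular window does not depend on its size and passes to every other window. Determinacy is less portable. For symmetric innovations, a bounded nonsingular window certifies exactly the bounded windows, whereas a step window certifies only the step windows allowed by the rational span of its values. Hence, the equivalence of all windows that holds for finiteness of moments in [1] does not extend to determinacy.

We have not classified the windows certified by an unbounded $\psi$, or by a $\psi$ whose amplitude measure is singular with infinite support. The analog of Theorem 5 for asymmetric innovations is also left open.

## Appendix A
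## Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Fix an integer $M\ge4/\beta$ and normalize $|p(\mathrm i)|=1$. List the zeros of $p$ as $x_1\le x_2\le\cdots$. Let $r$ be a polynomial with zeros $x_M,x_{2M},\dots$ and with $|r(\mathrm i)|=1$. If $n_p(u)$ and $n_r(u)$ count the zeros in $(-\infty,u]$, then $0\le n_p-Mn_r<M$.

For $|\Im z|\ge1$, consider $h(u)=\log|z-u|-\log|\mathrm i-u|$ on $\mathbb R$. This function vanishes at $\pm\infty$ and satisfies $|h|\le\log(2+|z|)$. The numerator of $h'$ has degree at most two, so the total variation of $h$ is at most $4\log(2+|z|)$. Integration by parts gives
$$\big|\log|p(z)|-M\log|r(z)|\big|=\Big|\int(n_p-Mn_r)h'\,\mathrm du\Big|\le4M\log(2+|z|).\tag{18}$$

We apply (3) to $r$ with $\varepsilon/M$ in place of $\varepsilon$, and note that $|r(x)|\le|r(x+\mathrm i)|$ for real $x$. Using (18) at $z$ and at $X+\mathrm i$, we obtain
$$\begin{aligned}|p(z)|^{2/M}&\le C(2+|z|)^8\mathrm e^{\varepsilon|z|/M}\,\mathbb E\big\{(3+|X|)^8|p(X+\mathrm i)|^{2/M}\big\}\\&\le C(2+|z|)^8\mathrm e^{\varepsilon|z|/M}\big(\mathbb E|p(X+\mathrm i)|^{4/M}\big)^{1/2},\end{aligned}$$
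where the second line is the Cauchy–Schwarz inequality. Raising to the power $M/2$ and using $4/M\le\beta$ proves the lemma for $|\Im z|\ge1$. In the remaining strip, we use $|p(z)|\le|p(\Re z+\mathrm i)|$. □

**Proof of Lemma 2.** The nodes are at mutual distance at least $1$. Thus, the modulus of each Lagrange basis polynomial, and also $\prod_j|z-y_j|$, is at most
$$(|z|+kL)^k\le(kL)^k\mathrm e^{|z|/2}.$$
This accounts for the first term.

By the Hermite–Genocchi formula, the interpolation error is at most $\prod_j|z-y_j|$ times the maximum of $|f^{(k)}|/k!$ on the convex hull of $z$ and the nodes. Cauchy's estimate on circles of radius $k/\varepsilon$ bounds this maximum by $B\mathrm e^{\varepsilon(|z|+kL)}(\mathrm e\varepsilon/k)^k$. The error is therefore at most
$$B\mathrm e^{|z|}\big(\mathrm e^{1+\varepsilon L}\varepsilon L\big)^k\le B\mathrm e^{|z|}\mathrm e^{-k}.\qquad\square$$

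## Appendix B
## Proof of Lemma 5

Let $\mathbb K\subset\mathbb R$ be the field generated by $\Phi$ and $\Psi$. Choose a transcendence basis $x_1,\dots,x_s$, possibly empty, and a basis $(e_j)$ of the finite extension $\mathbb K/\mathbb Q(x_1,\dots,x_s)$. Divide the $e_j$ by a common denominator and take $M$ large. Then $\Phi\Psi$ lies in the $\mathbb Q$-span of the elements
$$x_1^{m_1}\cdots x_s^{m_s}e_j,\qquad0\le m_1,\dots,m_s<M.\tag{19}$$
These elements form a basis of $\mathbb K$ over $\mathbb F=\mathbb Q(x_1^M,\dots,x_s^M)$.

We claim that no nonzero $c\in\mathbb K$ satisfies $c\Phi\subseteq\mathbb F\Psi$. Suppose otherwise, and let $(u_j)$ and $(w_k)$ be $\mathbb Q$-bases of $\Phi$ and $\Psi$. Writing $cu_j=\sum_kb_{jk}w_k$, we obtain a nonzero solution $(b_{jk})$ over $\mathbb F$ of the system
$$u_1\sum_kb_{jk}w_k=u_j\sum_kb_{1k}w_k\qquad\text{for all }j.$$
In the basis (19), this homogeneous system has rational coefficients. It therefore has a nonzero rational solution. For that solution, the numbers $g_j=\sum_kb_{jk}w_k$ lie in $\Psi$, are not all zero, and satisfy $g_j=(g_1/u_1)u_j$. This contradicts the hypothesis and proves the claim.

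Let $\ell:\mathbb K\to\mathbb F$ be a nonzero $\mathbb F$-linear map. The bilinear form $\ell(xy)$ is nondegenerate. Let $\mathcal T_0=(\mathbb F\Psi)^\perp$. Then $\mathcal T_0\Psi\subseteq\ker\ell\ne\mathbb K$. On the other hand, an element $c$ orthogonal to $\mathcal T_0\Phi$ satisfies $c\Phi\subseteq\mathcal T_0^\perp=\mathbb F\Psi$, so that $c=0$. Hence, $\mathcal T_0\Phi=\mathbb K$ and
$$\dim_{\mathbb F}\mathcal T_0\Phi>\dim_{\mathbb F}\mathcal T_0\Psi.\tag{20}$$

We return to rational dimensions by the usual Hilbert-function argument. Let $\mathcal P_n$ be the space of polynomials in $x_1^M,\dots,x_s^M$ with rational coefficients and degree at most $n$. Let $E\subset\mathbb K$ be a finite-dimensional $\mathbb Q$-subspace, and put $e=\dim_{\mathbb F}\mathbb FE$. Choosing an $\mathbb F$-basis of $\mathbb FE$ inside $E$ and clearing denominators, we find an integer $n_1$ such that
$$e\dim\mathcal P_n\le\dim_{\mathbb Q}\mathcal P_nE\le e\dim\mathcal P_{n+n_1}.$$
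Thus, $\dim_{\mathbb Q}\mathcal P_nE/\dim\mathcal P_n\to e$.

Let $\mathcal T_1$ be the $\mathbb Q$-span of an $\mathbb F$-basis of $\mathcal T_0$. We apply this limit to $E=\mathcal T_1\Phi$ and to $E=\mathcal T_1\Psi$. By (20), the space $\mathcal T=\mathcal P_n\mathcal T_1$ has the required property for large $n$. □

## Appendix C
## Proof of Proposition 3

Since $\varphi$ is unbounded, we can choose $1\le u_1\le u_2\le\cdots\to\infty$ growing so slowly that, for all large $l$,
$$u_l\le l,\qquad t_l:=\mathrm{Leb}\{u_l\le|\varphi|\le2u_l\}\ge1/l.$$
Choose an infinite set $\Lambda$ of indices with $\sum_{l\in\Lambda}1/u_l<\infty$. Let $n_1=2$, and let $n_{l+1}/n_l$ equal $2^{2^l}$ for $l\in\Lambda$ and $2$ otherwise. Put $b_l=4^{-(n_1+\dots+n_l)}$. Then $n_l\ge2^l$ and $b_l\ge16^{-n_l}$. We take the triplet $(0,0,V)$ with
$$\mathrm dV(a)=\sum_{l\ge1}b_l\,2^{-l-1}\mathrm e^{-|a|/2^l}\,\mathrm da.$$

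*1) Bounded windows.* For $1\le n\le n_{l+1}$ and $k>l$, we have $b_k\le4^{-(k-l)n}$. Therefore,
$$\int|a|^n\,\mathrm dV(a)=n!\sum_kb_k2^{kn}\le2\,n!\,2^{ln}.$$
In particular, all moments are finite. If $\psi$ is bounded, the cumulants of $\langle w,\psi\rangle$ of order $n\le n_{l+1}$ have modulus at most $n!(C2^l)^n$, with $C$ independent of $l$. The coefficient of $z^n$ in $\exp(z/(1-z))$ is at most $\mathrm e\,2^n$. The moment–cumulant relation then gives
$$|m_n|^{1/n}\le Cn2^l\qquad(n\le n_{l+1}).$$
For each $l\in\Lambda$, the even integers in $(n_l,n_{l+1}]$ contribute at least $c\,2^{-l}\log(n_{l+1}/n_l)=c\log2$ to Carleman's series. The series diverges, so $\langle w,\psi\rangle$ is determinate.

*2) The window $\varphi$.* By (2), $V_\varphi$ has a density. Let $f$ be the minimum of this density and $1$. For all large $l$,
$$f(x)\ge\min\Big(1,\ \frac{t_lb_l}{2^{l+2}u_l}\,\mathrm e^{-|x|/(2^lu_l)}\Big)\ge\exp\Big(-Cn_l-\frac{|x|}{2^lu_l}\Big).$$
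Thus, $-\log f$ is locally bounded. It is at most $C|x|/(2^lu_l)$ for $|x|\ge x_l:=n_l2^lu_l$. It follows that
$$\int_{x_l\le|x|\le x_{l+1}}\frac{-\log f(x)}{x^2}\,\mathrm dx\le\frac{C\log(x_{l+1}/x_l)}{2^lu_l}\le C\Big(\frac{\mathbb 1_\Lambda(l)}{u_l}+\frac l{2^l}\Big).$$
The right side is summable, so $f(x)\mathrm dx$ is indeterminate by Krein's test.

The compound-Poisson law with Lévy measure $f(x)\mathrm dx$ dominates a positive multiple of this measure, and it is a convolution factor of the law of $\langle w,\varphi\rangle$. By Remark 1, $\langle w,\varphi\rangle$ is indeterminate. □
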